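# Universal Federated Averaging with Heterogeneous Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Institutions in cross-silo federated learning differ in how many records they hold and in how much privacy they require. One practical design separates them into "public" and "private" clients, lets the private ones upload only a few numbers, and combines those numbers by a weighted average. Existing analyses of heterogeneous budgets treat one task at a time, so they cannot say whether some other protocol could extract much more from the same clients.

In this paper, we prove that this design is universal. Call a client with $n$ records and zCDP budget $\rho$ *private* if $n\rho$ is below an inverse polylogarithm. Consider any multi-round protocol whose private clients sample from a common population and certify their privacy by composition. Their messages may come from arbitrary mechanisms, and they may reuse their records in every round. We show that a different federation, uploading only noisy scalars for weighted averaging, can replace them online. It suffices that the new federation dominates the old one, up to polylogarithmic factors, in the single curve
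$$\mathcal E(s)=\sum_{i:\,n_i\ge s}\min\{n_i,\ n_i^2\rho_i\}.$$
Domination of this curve is also necessary, even for fully interactive replacements. The threshold $n\rho\approx1$ is tight up to polylogarithmic factors. None of the bounds depends on the task, the data domain or the model dimension.

## 1 INTRODUCTION

In cross-silo federated learning (FL), hospitals or banks train a joint model by exchanging messages with a server. Differential privacy (DP) limits what these messages reveal about any record, and each institution may choose its own budget.

Liu et al. [20] formalized this setting as FL with heterogeneous DP (FL-HDP). Their algorithms WeiAvg, PFA and PFA+ weight clients by budget, divide them into "public" and "private" groups, and shrink each private upload to as little as one number per layer. Their experiments raise three questions. Where should the line between the two groups be drawn? How much is lost by restricting private clients to averaged scalars? What is a given collection of sizes and budgets worth?

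We answer these questions for all tasks at once, by showing when one federation can reproduce the distribution of another's messages. For a single Gaussian mean this is easy. In general, a message may be a selected feature, a decision tree or a locally trained network, and averaging such objects is meaningless. Moreover, a client's messages are correlated across rounds because they come from the same sample. *The challenge is to reproduce these messages, including their correlations, when nobody holds that sample and each available budget may be far smaller than the original.*

We first use averaged scalars to find a short list of candidate messages. The missing client's remaining role is then to supply nearly fair random signs. The main step is to generate these signs from the posterior of its unseen sample. We expand that posterior into iterated sums, which have low sensitivity because the earlier signs are nearly fair.

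**Contributions.**

1. We propose Universal Federated Averaging (UFA), which replaces the private clients of any accounted protocol by weighted averages of scalars (Theorem 1). The overhead in records and budgets is polylogarithmic, including in the number of rounds and clients.
2. We prove that the curve $\mathcal E$ is also necessary (Theorem 2). It therefore determines, up to polylogarithmic factors, which federations can replace a given set of private clients.
3. We show that the characterization fails once $n\rho$ exceeds a polylogarithm (Theorem 3). This gives a task-independent meaning to "public" and "private".

**Organization.** Section 2 discusses related work and Section 3 gives definitions. Section 4 describes UFA, Section 5 establishes optimality, and Section 6 concludes. Proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Heterogeneous Differential Privacy

**Record-level budgets.** Personalized budgets were introduced in [1, 15]. Mean estimation with a trusted curator is studied in [8, 9], and Cyffers and Ziani [9] ask what personalization gains on broader tasks.

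**Client-level budgets.** Optimal rates without a trusted server are known for particular problems, including convex learning [22] and nonparametric regression [7]. Sums of terms like $\min\{n_i,n_i^2\rho_i\}$ appear in [7]. We show that such sums govern every task below the threshold, once they are indexed by silo size.

### 2.2 Reductions Between Privacy Models

Local DP, the case $n=1$, is polynomially equivalent to statistical queries [17]. Queries on several records form a strict hierarchy [11]. Joseph et al. [16] convert compositional local protocols into sequential ones by sampling a user's record from its posterior. Theirs is the closest earlier treatment of data reuse. Applied to a silo, it would treat the whole dataset as one record, which forfeits record-level accounting.

Bun et al. [5] and Ghazi et al. [13] connect DP with replicability and perfect generalization, where the scale $\epsilon\approx n^{-1/2}$ appears. Our Lemma 1 is a zCDP version of the concentration result in [13]. Those reductions concern a single algorithm and have polynomial losses.

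### 2.3 Sampling and Selection by Queries

Steinke [24] proposed a noisy binary-tree search for private selection. Leeman and Manurangsi [18] made it nearly optimal by creating and exploiting score gaps. Asi et al. [2] prove lower bounds for selection through federated aggregation interfaces. Our search combines the tree and gap ideas with the Poisson representation of Li and El Gamal [19], which was used to compress DP mechanisms in [21]. In [18, 21, 24] the true dataset is available to the mechanism. In our problem it is absent, and its effect must persist across rounds.

## 3 PRELIMINARIES

### 3.1 Federated Learning

A *federation* is a finite list of pairs $(n_i,\rho_i)$ with $0<\rho_i\le1$. Client $i$ holds $n_i$ independent records from an unknown distribution $P$ on a finite set $\mathcal X$. Messages take values in standard Borel spaces. Each depends on the sender's data, its coins and the earlier messages. The server follows the protocol, and its coins are part of the public transcript.

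We write $C,c>0$ for absolute constants, which may change between occurrences, and $[x]_a$ for $x$ clipped to $[-a,a]$.

### 3.2 Differential Privacy

Two datasets are *neighbors* if they differ in one record.

**Definition 1 (zCDP [6]).** A mechanism $m$ is $r$-zCDP if $D_\alpha(m(\cdot|S)\,\|\,m(\cdot|S'))\le\alpha r$ for all neighbors $S,S'$ and all $\alpha>1$.

**PROPERTY 1 ([6]).** Let $m$ be $r$-zCDP. For datasets differing in $k$ records, $D_\alpha\le\alpha k^2r$. For neighbors and $y\sim m(\cdot|S)$,
$$\Pr\Big[\ln\tfrac{m(y|S)}{m(y|S')}>r+2\sqrt{rx}\Big]\le e^{-x}.$$

**PROPERTY 2 ([12]).** Suppose two adaptive processes differ only in the means of their Gaussian messages. Let the differences $\Delta_q$ and variances $v_q$ be determined by the past. If $\sum_q\Delta_q^2/(2v_q)\le\rho$ always, then $D_\alpha\le\alpha\rho$ for all $\alpha>1$.

**Definition 2.** A protocol is *$(\rho,\delta)$-private* for a client if the following holds for all fixed data of the other parties and all neighboring datasets of that client. The two transcript laws are within total variation (TV) distance $\delta$ of respective laws $Q,Q'$ with $D_\alpha(Q\|Q')\le\alpha\rho$ for all $\alpha>1$.

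This implies $(\epsilon,(2+e^\epsilon)\delta)$-DP with $\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$, the form of guarantee used in FL-HDP.

**Definition 3 (Accounted protocol).** A federation $\mathcal F$ interacts with an *environment* for at most $K$ steps. In each step the environment chooses a client $i$, a number $r>0$ and an $r$-zCDP mechanism $m$. It receives a fresh sample from $m(\cdot|S_i)$, where $S_i$ is that client's fixed dataset. On every history, the values of $r$ charged to client $i$ sum to at most $\rho_i$.

The environment contains the server and all clients outside $\mathcal F$, such as the public ones. It is an arbitrary randomized process that learns about the $S_i$ only through these messages.

## 4 PROPOSED METHODS

We state the main guarantee in Subsection 4.1 and build UFA in three parts: an averaging oracle (4.2), the simulation of one message (4.3), and the simulation of a client's memory (4.4).

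### 4.1 The Capacity of a Federation

**Definition 4.** The *capacity* of a client $(n,\rho)$ is $\min\{n,n^2\rho\}$. The *capacity curve* $\mathcal E_{\mathcal F}(s)$ is the total capacity of the clients of $\mathcal F$ that have at least $s$ records.

Let $\mathcal F=\{(n_i,\rho_i)\}_{i\le M}$ be the clients to be replaced. Their replacements $\mathcal H=\{(N_j,\rho'_j)\}$ are called *hosts*, and hold their own independent samples from $P$. Fix $\gamma,\delta\in(0,1/2]$ and, for a large absolute constant $C_0$, put
$$\ell=\Big\lceil C_0\ln\frac{KM}{\gamma\,\delta\,\rho_{\min}}\Big\rceil,\qquad\rho_{\min}=\min_i\rho_i .$$

**THEOREM 1 (UNIVERSALITY).** *Suppose that*
$$n_i\rho_i\le c\,\ell^{-5}\quad\text{for all }i,\tag{1}$$
$$\mathcal E_{\mathcal H}(2\ell^2s)\ge C\,\ell^{10}\gamma^{-2}\,\mathcal E_{\mathcal F}(s)\quad\text{for all }s\ge1.\tag{2}$$
*Then, in every accounted protocol, UFA lets $\mathcal H$ answer in place of $\mathcal F$ with the following guarantees.*

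1. *Utility. For every $P$, the environment's view is within TV distance $\gamma$ of its view in the original protocol.*
2. *Privacy. The protocol is $(\rho'_j,\delta)$-private for each host $j$. It is also $\bar\rho$-zCDP for each host, for a finite $\bar\rho$ that does not depend on $\mathcal X$ or on the mechanisms.*
3. *Communication. Each host uploads at most $C(\ell^2\mathcal E_{\mathcal F}(1)+\ell^3K)$ scalars. The server uses only their weighted averages across hosts.*

### 4.2 Weighted Averaging as an Oracle

A *query* on behalf of client $i$ is a function $F:\mathcal X^{s_i}\to\mathbb R$, where $s_i=(\ell+1)(\ell+2)n_i\le2\ell^2n_i$. Its input is divided into *blocks* of $n_i$ records. A function of one block is treated as a query that reads the first block. Let $e_j$ be the capacity of host $j$.

> **Algorithm 1: Query$(F)$**
> 1. Each host with $N_j\ge s_i$ computes $\bar F(D_j)$, the average of $F$ over ordered $s_i$-tuples of distinct positions in its dataset $D_j$.
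> 2. It uploads $\bar F(D_j)+\mathcal N(0,\mathcal E_{\mathcal H}(s_i)/e_j)$.
> 3. The server returns the average with weights $\omega_j=e_j/\mathcal E_{\mathcal H}(s_i)$.

The averaged noise is $\mathcal N(0,1)$. The *ideal run* instead answers $\mathbb E_{P^{s_i}}F+\mathcal N(0,1)$.

Put $\lambda=6\sqrt\ell$. For $|F|\le1/2$, the routine Coin$(F)$ obtains $A=\text{Query}(\lambda F)$ and returns a random sign with mean $[A/\lambda]_1$.

### 4.3 Simulating One Message

Suppose the environment asks a client $(n,\rho)$ to run an $r$-zCDP mechanism $m$. Fix any dataset $S^\circ$. Write $m(y|S)$ for densities with respect to $\mu=m(\cdot|S^\circ)$.

**Candidates.** Consider a fresh Poisson process of points $x=(Y_x,U_x)$ with intensity $\mu\times\text{Leb}(0,\infty)$. Define the score
$$z_x(S)=\ln\frac{\ell\,m(Y_x|S)}{U_x}.$$
The server generates only the finite *pool* of points with $U_x\le3\ell e^{2n^2r+2\ell}$. Every point has an independent uniform label in $\{0,1\}^B$, where $B$ is the least power of two that is at least $20(n^2r+\ell)$. The points and labels form the *seed*. A *node* of depth $b$ is a label prefix of length $b$, identified with the pool points that carry it.

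Let $\varphi(t)=\min\{1,\max\{0,1+t\}\}$. For a node $v$ and a width $w\ge1$, define
$$F_{v,w}(S)=\max_{x\in v}\varphi\big((z_x(S)+2)/w\big),$$
which is $0$ for an empty node. The node *passes at width $w$* if $\text{Query}(\lambda F_{v,w})\ge\lambda/2$. Wider tests have lower sensitivity, which makes the deep levels of the search cheap. Put $L=\lceil8e^5\ell\rceil$ and $J=128\ell$.

> **Algorithm 2: One message of UFA**
> 1. Start with the list of the four nodes of depth 2.
> 2. For $b=2,4,8,\dots,B/2$:
>    - Repeat $b$ times: replace each node by its two children and keep those that pass at width $b/2$. Empty the list if more than $L^2$ remain.
>    - Keep the nodes that pass at width 1. Empty the list if more than $L$ remain.
> 3. Take one point from each nonempty remaining node. These are the *finalists*.
> 4. For each finalist $x$, let $f(S)=\varphi(z_x(S))/2$. Repeat $J$ times: draw Coin$(f)$ and Sign$(f)$, and keep one of the two at random. Accept $x$ if the kept signs average at least $1/8$.
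> 5. Return $Y_x$ for a uniformly random accepted $x$. If there is none, return a sample from $\mu$.

Coin$(f)$ has mean about $\mathbb Ef$. If Sign$(f)$ had mean $f(S)-\mathbb Ef$ for the missing dataset $S$, acceptance would depend only on $z_x(S)$. The returned message would then have law $m(\cdot|S)$.

### 4.4 Simulating the Memory of a Client

All calls to Sign for one client must behave as if they used the same $S$. Number these calls $k=1,2,\dots$ across all rounds. Let $f_k$ be the argument of call $k$ and $\xi_k$ its result. With $r$ the parameter of the current message and $C_1$ the constant of Lemma 1, put
$$\tau_k=C_1\ell\sqrt{nr},\qquad g_k(S,S')=[f_k(S)-f_k(S')]_{\tau_k}.$$
Divide the input of a query into groups $T_0,\dots,T_\ell$, each consisting of $\ell+2$ blocks $S^0,\dots,S^{\ell+1}$.

> **Algorithm 3: Sign$(f_k)$**
> 1. For a group $T$, define $I_0\equiv1$ and, for $1\le h\le\ell$,
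> $$I_h(t)=\Big[\sum_{u\le t}\xi_u\,g_u(S^0,S^h)\,I_{h-1}(u-1)\Big]_{4^{-h}},\qquad\hat w_t(T)=\sum_{h=0}^{\ell}I_h(t).$$
> 2. With $S^0,S^{\ell+1}$ taken from $T_0$, define
> $$G_k=g_k(S^0,S^{\ell+1})\;\hat w_{k-1}(T_0)\sum_{h=0}^{\ell}\prod_{u=1}^{h}\big(1-\hat w_{k-1}(T_u)\big).$$
> 3. Return $\xi_k=\text{Coin}(G_k)$.

The statistic $\hat w$ estimates the likelihood of the earlier signs when the missing dataset is $S^0$. The geometric series estimates the reciprocal of the posterior's normalizing constant. Both have exponentially small bias. Since $\hat w\in[2/3,4/3]$, we always have $|G_k|\le2\tau_k$.

### 4.5 Consequences for Heterogeneous Budgets

**COROLLARY 1 (BUDGETS ADD).** *Let all clients of $\mathcal F$ have $n$ records. Let $(\tilde\rho_j)$ be any list of positive budgets with $\sum_j\tilde\rho_j=\sum_i\rho_i$, and suppose every budget in both lists is at most $c\gamma^2/(\ell^8n)$. Then hosts with $2\ell^2n$ records and budgets $C\ell^6\gamma^{-2}\tilde\rho_j$ can replace $\mathcal F$ with the guarantees of Theorem 1.*

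PROOF. Each host has $N_j\rho'_j\le1$, so its capacity is $4C\ell^{10}\gamma^{-2}n^2\tilde\rho_j$. Summing gives (2). □

**Remark 1.** Liu et al. [20] compare against uniform federations that use the minimum or the maximum budget. Below the threshold, the equivalent uniform federation uses the *mean* of the $\rho_i$, up to the stated factors. This corresponds to the root mean square of the $\epsilon_i$, and the weights in Algorithm 1 scale as $\epsilon_j^2$.

**Remark 2.** UFA never alters the environment. Public clients keep their original algorithms, and their data may follow other distributions.

## 5 OPTIMALITY

Both results below allow arbitrary interaction among the hosts.

### 5.1 The Whole Curve Is Necessary

**THEOREM 2.** *Let $\mathcal F,\mathcal H$ be federations, let $\bar\rho<\infty$, and let $\delta\le\min_j\rho'_j$. Suppose that, for some integer $s\ge1$,*
$$\mathcal E_{\mathcal F}(4s)\ge C\,(1+\mathcal E_{\mathcal H}(s)).$$
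*Then there is a binary testing problem that $\mathcal F$ solves with worst-case success probability at least $0.9$, using one message per client. No protocol of $\mathcal H$ that is $(\rho'_j,\delta)$-private and $\bar\rho$-zCDP for every host $j$ achieves worst-case success probability $0.6$.*

The excluded protocols include all exact $\rho'_j$-zCDP protocols and all protocols with the privacy guarantee of Theorem 1. Thus (2) cannot be weakened beyond polylogarithmic factors and the additive constant. In particular, no number of small silos compensates for missing capacity in large ones.

### 5.2 The Threshold Is Necessary

**THEOREM 3.** *Let $n\ge400$, $1/n\le\rho\le1$ and $d=\lfloor n\rho\rfloor$. Suppose $\sum_jN_j^2\rho'_j\le c\,n^2\rho$ and $\delta\le\min_j\rho'_j/d^2$. Then a client $(n,\rho)$ has a single message that no $(\rho'_j,\delta)$-private protocol of $\mathcal H$ reproduces within TV distance $1/100$ for every $P$.*

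This client has capacity $n$. For $\gamma=1/100$, condition (2) is met by $O(\ell^8)$ hosts with $N_j=2\ell^2n$ and $\rho'_j=1/N_j$. These hosts have $\sum_jN_j^2\rho'_j=O(\ell^{10}n)$. Taking $\delta=n^{-4}$ and $n$ large, the conclusion of Theorem 1 fails once $n\rho\ge C\ell^{10}$.

## 6 CONCLUSION

Below the threshold $n\rho\approx1$, a set of silos contributes to any accounted protocol only through its capacity curve, up to polylogarithmic factors. Weighted averages of scalars realize that contribution in full.

The result has limits. UFA is not computationally efficient, and its logarithmic exponents are large. It needs a server that follows the protocol, and it introduces a failure parameter $\delta$. The replaced clients and their hosts must sample from the same population. Definition 3 does not cover privacy analyses that avoid composition, or the amplified Rényi accounting of subsampled Gaussian noise. These cases remain open, as does a characterization above the threshold.

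## A PROOF FOR THE ANALYSIS OF UFA

### A.1 Notation

A quantity is *negligible* if it is at most $(2\ell KM/\rho_{\min})^Ce^{-c\ell}$, with $C,c$ independent of $C_0$. Square roots and polynomially long sums of negligible quantities are negligible. Note that $n_i\le1/\rho_{\min}$. We choose $C_0$ last, so that every negligible quantity below is at most $\gamma\delta\rho_{\min}/100$, and so that $\log_2B\le\ell$.

We use four elementary facts.

**(F1)** For fixed $S$, the pairs $(Y_x,z_x(S))$ form a Poisson process with intensity $m(dy|S)\times\ell e^{-z}dz$. This follows from the substitution $U=\ell m(y|S)e^{-z}$. Hence the number of scores above $-w$ is Poisson with mean $\ell e^w$. Given these scores, their messages are i.i.d. from $m(\cdot|S)$.

**(F2)** Suppose Query$(\lambda F)$ has law $\mathcal N(\lambda b,1)$ with $|b|\le1/2$. Then the mean of Coin$(F)$ is negligibly far from $b$. It is also at most $|b|$ in absolute value, since it is an odd 1-Lipschitz function of $b$.

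**(F3)** Each message makes at most $LJ$ calls to Sign. By (1), every client therefore satisfies
$$\sum_k\tau_k^2\le LJC_1^2\ell^2n\rho\le\eta:=\frac1{256\ell}.$$
In particular, $|G_k|\le1/2$.

**(F4)** (Azuma–Hoeffding.) Let $\xi_k$ be signs and let $c_k$ be predictable, with $\sum c_k^2\le v$ always. Then
$$\Pr\Big[\max_t\Big|\sum_{k\le t}\big(\xi_k-\mathbb E[\xi_k|\text{past}]\big)c_k\Big|>x\Big]\le2e^{-x^2/(2v)}.$$

For neighbors $X,X'\in\mathcal X^{s_i}$, define the *realized sensitivity*
$$V_i(X,X')=\sum_F\big(F(X)-F(X')\big)^2,$$
where the sum is over all queries made for client $i$.

### A.2 Main Proof for Theorem 1

**Communication.** A message uses at most $3BL^2+2LJ\le C\ell^2(n^2r+\ell)$ queries. Summing over messages gives part 3. Every query is bounded by $\lambda$, so Property 2 gives the finite $\bar\rho$. It also follows that $V_i$ is always at most a polynomial in $\ell K/\rho_{\min}$.

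**Total cost.** Let $\kappa=C\ell^5$ be the constant of Lemma 5, and put
$$\Theta=\sum_i\frac{\kappa s_i^2\rho_i}{\mathcal E_{\mathcal H}(s_i)}.$$
Order the clients by decreasing size. Then $\mathcal E_{\mathcal F}(n_i)$ is at least the $i$-th partial sum of their capacities, so
$$\sum_i\frac{n_i^2\rho_i}{\mathcal E_{\mathcal F}(n_i)}\le1+\ln\frac{\mathcal E_{\mathcal F}(1)}{\rho_{\min}}\le\ell.$$
Since $s_i\le2\ell^2n_i$, condition (2) gives $\Theta\le\gamma^2$.

**Privacy.** Fix all data, and let $D_j,D'_j$ be neighbors. The changed position lies in a fraction $s_i/N_j$ of the tuples. By Jensen's inequality, the queries for client $i$ satisfy
$$\sum_F\big(\bar F(D_j)-\bar F(D'_j)\big)^2\le(s_i/N_j)^2\,\bar V_i,\tag{3}$$
where $\bar V_i$ is an average of $V_i$ over a fixed collection of neighboring pairs.

For fixed data, Algorithm 1 returns $\mathbb E_{\nu_i}F+\mathcal N(0,1)$ for a fixed distribution $\nu_i$. Lemma 5 therefore applies under both $D_j$ and $D'_j$. With the deterministic bound on $V_i$, it shows that $\mathbb E(\bar V_i-\kappa\rho_i)_+$ is negligible. By Markov's inequality, except with probability $\delta$, we have $\bar V_i\le2\kappa\rho_i$ for all $i$ with $s_i\le N_j$. On this event the sum in Property 2 is at most
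$$\sum_i\frac{s_i^2}{N_j^2}\cdot2\kappa\rho_i\cdot\frac{e_j}{2\mathcal E_{\mathcal H}(s_i)}\le\rho'_j\Theta\le\rho'_j.$$

Let $Q,Q'$ be the laws of the two runs halted just before that sum would exceed $\rho'_j$. They are within TV distance $\delta$ of the true laws. Property 2 gives $D_\alpha(Q\|Q')\le\alpha\rho'_j$.

**Utility.** Compare the averaged answers in the ideal run with those in the real run on host data $D$. The chain rule gives
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real}_D)=\tfrac12\,\mathbb E_{\text{ideal}}\sum_F\Big(\sum_j\omega_j\big(\bar F(D_j)-\mathbb EF\big)\Big)^2.$$
The ideal run is independent of $D$, and each $\bar F(D_j)$ is unbiased. Averaging over $D$ turns each square into $\sum_j\omega_j^2\operatorname{Var}\bar F(D_j)$.

Lemma 5 gives $\mathbb E_{\text{ideal}}V_i\le2\kappa\rho_i$ for every fixed pair. By the Efron–Stein inequality and (3), the queries for client $i$ satisfy
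$$\mathbb E_{\text{ideal}}\sum_F\operatorname{Var}\bar F(D_j)\le\kappa s_i^2\rho_i/N_j.$$
Since $e_j\le N_j$, we have $\sum_j\omega_j^2/N_j\le1/\mathcal E_{\mathcal H}(s_i)$. The averaged divergence is thus at most $\Theta/2$. By convexity and Pinsker's inequality, the real and ideal runs are within TV distance $\gamma/2$.

By Lemmas 3 and 4, the environment's view in the ideal run is negligibly far from its view in the original protocol. □

### A.3 Lemmas

**LEMMA 1.** *There is an absolute constant $C_1$ with the following property. Let $m$ be $r$-zCDP on $\mathcal X^n$, and suppose $\tau=C_1\ell\sqrt{nr}\le1$. For independent $S,S'\sim P^n$ and $y\sim m(\cdot|S)$,*
$$\Pr\Big[\ln\tfrac{m(y|S)}{m(y|S')}>\tau\Big]\le3e^{-\ell}.$$

PROOF. Let $p_t(y)$ be the expectation of $m(y|S)$ given the first $t$ records. Put $W_t=p_t/p_0$ and $R_t=p_t/p_{t-1}$. Under the *product law*, where $y\sim p_0$ is independent of $S$, the process $W_t$ is a martingale.

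Fix the first $t$ records. Then $p_t$ and $p_{t-1}$ are mixtures, with the same weights, of output laws on neighboring datasets. By joint convexity, their Rényi divergences in both directions are at most $\alpha r$. Hence $\mathbb E_{y\sim p_{t-1}}R_t^\alpha\le e^{2\alpha^2r}$ whenever $|\alpha|\ge1$.

Put $q=2\ell$ and $a=\sqrt{q/r}\ge q$. We have
$$|R_t-1|^q\le|\ln R_t|^qe^{q|\ln R_t|}\le(q/a)^qe^{2a|\ln R_t|}.$$
It follows that $\mathbb E_{y\sim p_{t-1}}|R_t-1|^q\le(C\sqrt{qr})^q$.

Stop $W$ when $|W_t-1|$ first exceeds $\tau/4$. Call this event $\mathcal B$, and let $W_*$ be the final value of the stopped process. Before stopping, $W_{t-1}\le2$. Under the product law, the stopped increments $d_t$ therefore satisfy
$$\mathbb E|d_t|^q\le2^{q-1}\mathbb E\big[W_{t-1}|R_t-1|^q\big]\le(C\sqrt{qr})^q.$$
Martingale differences obey $\|\sum d_t\|_q^2\le(q-1)\sum\|d_t\|_q^2$ for $q\ge2$ [23]. Thus $\|W_*-1\|_q\le Cq\sqrt{nr}\le\tau/(4e)$ when $C_1$ is large.

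By Markov's inequality, $\mathcal B$ has probability at most $e^{-2\ell}$ under the product law. Under the joint law of $(S,y)$, its probability is $\mathbb E[W_*1_{\mathcal B}]\le2e^{-\ell}$ by Cauchy–Schwarz. The pair $(S',y)$ has the product law. Outside the two bad events, the ratio in the lemma is at most $(1+\tau/4)/(1-\tau/4)\le e^\tau$. □

Given a seed, call $S,S'$ *concordant* if every point with $z_x(S)>-1$ has $z_x(S')\ge z_x(S)-\tau$, and likewise with the roles exchanged. For concordant datasets, every function $f$ in Algorithm 2 satisfies $|f(S)-f(S')|\le\tau$.

**LEMMA 2.** *Run steps 1–3 of Algorithm 2 with ideal answers, and draw $S,S'\sim P^n$ independently of the run and of each other. Except with negligible probability, $S$ and $S'$ are concordant and every point with $z_x(S)>-1$ is a finalist.*

PROOF. By (F1) and Lemma 1, the expected number of points that violate concordance is at most $6e\ell e^{-\ell}$.

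Call $x$ *heavy* if $\Pr_{S'}[z_x(S')\ge-2]\ge3/4$. If a point with $z_x(S)>-1$ is not heavy, concordance fails with conditional probability at least $1/4$. So all such points are heavy, except with negligible probability.

By Property 1, $\mathbb E_{y\sim m(\cdot|S)}m(y|S)\le e^{2n^2r}$. A point with $z_x(S)>-1$ outside the pool has $m(Y_x|S)>e^{2n^2r+2\ell}$. The expected number of such points is therefore at most $e\ell e^{-2\ell}$. By the choice of $B$, a label collision in the pool also has negligible probability.

Except with negligible probability, all query noises are at most $\lambda/4$ in absolute value. Then every tested node containing a heavy point passes, and every passing node has $\mathbb EF_{v,w}\ge1/4$. It remains to show that the list is never emptied.

Call a dataset *sparse* for the seed if:

- at most $e^5\ell$ points have score above $-3$; and
- for each $b\in\{2,4,\dots,B/2\}$, every node of depth $b$ has at most $e^5\ell$ points with score above $-2-b/2$.

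For a fixed dataset, these counts are dominated by Poisson variables with means $e^3\ell$ and $e^{2+b/2}2^{-b}\ell\le e^{2-b/6}\ell$. Apply $\Pr[\mathrm{Poi}(a)\ge t]\le(ea/t)^t$ and a union bound over nodes. The dataset fails to be sparse with negligible probability. By Markov's inequality, the sparse datasets have $P^n$-measure at least $7/8$ for all but a negligible fraction of seeds.

A node passing at width $w$ then contains a score above $-2-w$ on a set of sparse datasets of measure at least $1/8$. Counting points, at most $L$ disjoint nodes pass at width 1. Likewise, at most $L$ disjoint descendants of any node of depth $b$ pass at width $b/2$. Neither size limit is exceeded. □

We now introduce two auxiliary runs. Put $a_k(S)=\mathbb E_{S'}g_k(S,S')$, so that $|a_k|\le\tau_k$.

In the *hidden run*, each client has a hidden dataset $S\sim P^n$. Queries receive ideal answers, but Sign returns a fresh sign with mean $a_k(S)$.

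In the *fair run* for a given client, we further replace that client's Sign results by fair coins. Its dataset is then independent of everything else. Relative to the fair run, the hidden run has density process
$$w_t(S)=\prod_{k\le t}\big(1+\xi_ka_k(S)\big).$$
By (F3), its second moment is at most $e^\eta\le2$. Hence every random variable $Z\in[0,1]$ satisfies
$$\mathbb E_{\text{hidden}}Z\le\sqrt{2\,\mathbb E_{\text{fair}}Z}.\tag{4}$$

**LEMMA 3.** *The environment's views in the hidden run and in the original protocol are negligibly far apart.*

PROOF. Fix a message, and condition on the hidden datasets and the past. Consider the following rule on the whole Poisson process. For each point with $z_x(S)>-1$, draw $J$ independent signs with mean $\varphi(z_x(S))/4$, and accept the point if they average at least $1/8$. Return the message of a uniform accepted point.

This rule looks only at scores. By (F1), its output has law exactly $m(\cdot|S)$, given that some point is accepted. Hoeffding's inequality shows that each point with nonnegative score is accepted with probability at least $1-e^{-\ell}$. The number of such points is Poisson with mean $\ell$, so the probability of accepting nothing is negligible.

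We couple Algorithm 2 with this rule. They can differ for three reasons.

1. A point with $z_x(S)>-1$ is not a finalist.
2. A finalist with $z_x(S)\le-1$ is accepted. With the intended sign means, this has probability at most $Le^{-\ell}$.
3. A kept sign does not have its intended mean $f(S)/2$. The discrepancy is at most the error in (F2) plus $|a_k(S)-f(S)+\mathbb Ef|$. The latter is at most $\Pr_{S'}[S,S'\text{ are not concordant}]$.

By Lemma 2, the contributions of the first and third have negligible expectation in the fair run. By (4), the same holds in the hidden run. Summing the coupling errors over the $K$ messages proves the lemma. □

**LEMMA 4.** *The environment's views in the hidden run and in the ideal run are negligibly far apart.*

PROOF. Integrate out the hidden datasets. The runs then differ only in the conditional means of the Sign results. Fix a client and a call $k$, and write $w=w_{k-1}$. By Bayes' rule, the mean in the hidden run is
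$$b_k=\mathbb E_S[wa_k]/Z,\qquad Z=\mathbb E_Sw.$$

Let $\tilde w(S^0)$ be the expectation of $\hat w_{k-1}(T)$ over the other blocks. Put $\tilde Z=\mathbb E_S\tilde w\in[2/3,4/3]$ and $\tilde b_k=\mathbb E_S[\tilde wa_k]/\tilde Z$. Independence of the blocks gives
$$\mathbb EG_k=\mathbb E_S[\tilde wa_k]\sum_{h=0}^{\ell}(1-\tilde Z)^h=\tilde b_k\big(1-(1-\tilde Z)^{\ell+1}\big).$$
By (F2), the mean in the ideal run is negligibly far from $\tilde b_k$.

Since $\mathbb E_S[\tilde w(a_k-\tilde b_k)]=0$,
$$Z\,|b_k-\tilde b_k|=\big|\mathbb E_S[(w-\tilde w)(a_k-\tilde b_k)]\big|\le\mathbb E_S|w-\tilde w|.$$
The factor $Z$ is the density of the visible past in the hidden run relative to the fair run. Therefore
$$\mathbb E_{\text{hidden}}|b_k-\tilde b_k|\le\mathbb E_{\text{fair}}\mathbb E_S|w-\tilde w|.\tag{5}$$

Let $I_h^\circ$ be defined like $I_h$, but without any of the clipping at $4^{-h}$. Then
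$$I_h^\circ(t)=\sum_{k_1<\dots<k_h\le t}\ \prod_{u=1}^h\xi_{k_u}g_{k_u}(S^0,S^u).$$
Its expectation over $S^1,\dots,S^h$ is the elementary symmetric polynomial $H_h(t)$ of degree $h$ in the numbers $\xi_ua_u(S^0)$, $u\le t$. Moreover, $w_t=\sum_{h\ge0}H_h(t)$.

Fix the blocks. In the fair run, $I_h^\circ$ and $H_h$ are martingales. Doob's inequality and (F3) give
$$\big\|\max_t|I_h^\circ(t)|\big\|_2\le2\sqrt\eta\,\big\|\max_t|I_{h-1}^\circ(t)|\big\|_2\le8^{-h},$$
and the same bound holds for $H_h$. Thus $\sum_{h>\ell}H_h$ is negligible in $L^2$.

The sum clipped in the definition of $I_h$ has increments at most $\tau_u4^{1-h}$. By (F4), it ever exceeds $4^{-h}$ in absolute value with probability at most $2e^{-1/(32\eta)}=2e^{-8\ell}$. Hence $\hat w=\sum_{h\le\ell}I_h^\circ$ except with negligible probability. Both sides have $L^2$ norm at most 2, so their $L^1$ distance is negligible.

These two estimates show that (5) is negligible. Coupling the runs call by call completes the proof. □

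**LEMMA 5.** *Suppose queries for each client $i$ are answered by $\mathbb E_{\nu_i}F+\mathcal N(0,1)$, where the $\nu_i$ are arbitrary fixed distributions. For any environment and any fixed neighbors $X,X'$, we have $V_i(X,X')\le\kappa\rho_i$ except with negligible probability, where $\kappa=C\ell^5$.*

PROOF. The inputs differ in one block, say $S$ versus $S'$. Call a seed *good* if, for every integer $w\ge1$, every point with $z_x(S)>-2-w$ satisfies
$$z_x(S)-z_x(S')\le3\sqrt{r(2w+2\ell+2)},$$
and likewise with the roles exchanged. By (F1) and Property 1, the expected number of violations is at most $2\sum_w\ell e^{-w-2\ell}$. Seeds are fresh, so all of them are good except with negligible probability. Goodness covers every node, whichever ones the answers lead us to test.

*Search queries.* For a good seed, $F_{v,w}$ changes by at most $C\sqrt{r(w+\ell)}/w$. Stage $b$ makes at most $2bL^2$ tests of width $b/2$ and at most $L^2$ tests of width 1. Their squared changes sum to at most $C\ell^3r$. There are at most $\ell$ stages, and each query is scaled by $\lambda$. Over all messages, the search contributes at most $C\ell^5\rho_i$.

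*Calls to Coin$(f_k)$.* For a good seed, $f_k$ changes by at most $\sigma_k=C\sqrt{r\ell}$, and so does $g_k$ in either argument. We always have $\sum_k\sigma_k^2\le\sigma^2:=C\ell^3\rho_i$. These calls contribute at most $\lambda^2\sigma^2$.

*Calls to Sign.* Since $|G_k|\le2\tau_k$, fact (F2) gives $|\mathbb E[\xi_k|\text{past}]|\le2\tau_k$, whatever $\nu_i$ is. Let $c_k$ be predictable with $\sum c_k^2\le v$. By (F4) and Cauchy–Schwarz, except with probability $2e^{-\ell}$,
$$\max_t\Big|\sum_{k\le t}\xi_kc_k\Big|\le\sqrt{2\ell v}+2\sqrt{\eta v}\le2\sqrt{\ell v}.\tag{6}$$

Consider the group containing the changed block, and use primes for values on $X'$. For $1\le h\le\ell$, with $g_k$ evaluated at $(S^0,S^h)$, put
$$c_{k,h}=g_kI_{h-1}(k-1)-g'_kI'_{h-1}(k-1),\qquad u_{k,h}=\big(\sigma_k+16\sqrt\ell\,\sigma\tau_k\big)4^{1-h}.$$
As $16\sqrt{\ell\eta}=1$, we have $\sum_ku_{k,h}^2\le(2\sigma4^{1-h})^2$. Apply (6), for each $h$, to the predictable coefficients $[c_{k,h}]_{u_{k,h}}$. Except with negligible probability, all the resulting partial sums are at most $16\sqrt\ell\,\sigma4^{-h}$ in absolute value.

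On this event and for good seeds, we claim that
$$\max_t|I_h(t)-I'_h(t)|\le16\sqrt\ell\,\sigma4^{-h}.$$
This is trivial for $h=0$. If it holds for $h-1$, then $|I_{h-1}|\le4^{1-h}$ gives $|c_{k,h}|\le u_{k,h}$. The coefficients are therefore unchanged by clipping. The claim for $h$ follows because $[\cdot]_{4^{-h}}$ is 1-Lipschitz.

Summing over $h$ gives $|\hat w_t-\hat w'_t|\le6\sqrt\ell\,\sigma$. The series in $G_k$ is bounded by $3/2$ and is $3/2$-Lipschitz in each $\hat w(T_u)$. Hence
$$|G_k(X)-G_k(X')|\le2\sigma_k+12\sqrt\ell\,\sigma\tau_k.$$
The squares sum to at most $8\sigma^2+288\ell\eta\sigma^2\le10\sigma^2$. After scaling by $\lambda$, these calls contribute at most $C\ell^4\rho_i$. □

## B PROOFS OF OPTIMALITY

### B.1 An Information Bound

In any interactive protocol, the likelihood of the transcript $\Pi$ is a product of factors, each depending on at most one host's data. Independent datasets therefore remain independent given $\Pi$. The next lemma combines the resulting additivity of Fisher information [3] with a tracing argument [10], as in [7].

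**LEMMA 6.** *Suppose each record of the hosts in a set $\mathcal A$ is a function of $d$ independent signs with mean vector $\theta\in[-1/2,1/2]^d$, and of further randomness whose law does not depend on $\theta$. Suppose all records are independent, and the other hosts' data do not depend on $\theta$. If the protocol is $(\rho'_j,\delta)$-private with $\delta\le\rho'_j/d^2$ for all $j$, then the Fisher information of $\Pi$ satisfies*
$$\operatorname{tr}I(\theta)\le C\sum_{j\in\mathcal A}\min\{dN_j,\ N_j^2\rho'_j\}.$$

PROOF. Let $\Sigma_j$ be the score of host $j$'s signs. The score of $\Pi$ is $\sum_j\mathbb E[\Sigma_j|\Pi]$. By conditional independence, its cross terms have expectation $\mathbb E\langle\Sigma_i,\Sigma_j\rangle=0$. Each diagonal term is at most $\mathbb E\|\Sigma_j\|^2\le CdN_j$.

Now fix one record of host $j$, with signs $b$. Put $u(\Pi)=\mathbb E[b-\theta|\Pi]$, $U=\mathbb E\|u\|^2$ and $h(\cdot)=\langle b-\theta,u(\cdot)\rangle$. Let $\Pi'$ be the transcript after $b$ is resampled. Then
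$$\mathbb Eh(\Pi)=U,\qquad\mathbb Eh(\Pi')=0,\qquad\mathbb Eh(\Pi')^2\le U,\qquad|h|\le3d.$$
For each fixed pair of datasets, the laws in Definition 2 satisfy $\chi^2(Q\|Q')\le e^{2\rho'_j}-1\le7\rho'_j$. Applying Cauchy–Schwarz and averaging over the pair gives
$$U\le12d\delta+\sqrt{7\rho'_j(U+9d^2\delta)}.$$
Hence $U\le C\rho'_j$. The triangle inequality over the $N_j$ records bounds the diagonal term by $CN_j^2\rho'_j$. □

### B.2 Proof of Theorem 2

**The problem.** We hide a biased sign behind random linear equations, in the spirit of [4, 11]. Let $\mathbb F$ be a field of large odd prime order $q$, and let $\mathbf k\in\mathbb F^{2s}$ be an unknown key. A record is
$$\big(A,\ A\mathbf k+(0,b)^\top\big),$$
where $A\in\mathbb F^{2\times2s}$ is uniform and $b$ is an independent sign with mean $\theta$. The task is to distinguish $\theta=\Delta$ from $\theta=-\Delta$, where $\Delta=10/\sqrt{\mathcal E_{\mathcal F}(4s)}\le1/2$.

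**Upper bound.** Consider a client with $n\ge4s$ records. Call its dataset *regular* if it is consistent with some key and some signs, and if the first rows of any $2s$ of its matrices are linearly independent. A regular dataset determines its key, and hence the mean $f$ of its signs.

Two regular datasets at Hamming distance $t\le n/2$ share at least $2s$ records, so they have the same key. Their values of $f$ differ by at most $2t/n$. If $t>n/2$, the values differ by at most $2\le4t/n$. Thus $f$ is $4/n$-Lipschitz on regular datasets. It extends to all datasets with the same constant by
$$f(D)=\min_{D'\text{ regular}}\{f(D')+4\,\mathrm{dist}(D,D')/n\}.$$

Each such client uploads $f+\mathcal N(0,8/(n^2\rho))$, which is $\rho$-zCDP. As $q\to\infty$, all their datasets are regular with probability tending to 1. With the true sign means in place of $f$, the capacity-weighted average is unbiased and has variance at most $9/\mathcal E_{\mathcal F}(4s)$. By Chebyshev's inequality, the test based on its sign errs with probability at most $0.09+o(1)$.

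**Lower bound.** Draw $\mathbf k$ uniformly, and call a host *small* if $N_j<s$. Let $\nu$ be the transcript law on fixed reference datasets. Relative to $\nu$, the transcript has density $\prod_j\Lambda_j(\Pi,D_j)$. By $\bar\rho$-zCDP and Property 1,
$$\mathbb E_\nu\Lambda_j(\Pi,D_j)^\alpha\le e^{\alpha^2N_j^2\bar\rho}\qquad\text{for all }D_j\text{ and }\alpha\ge1.\tag{7}$$

Fix $\theta$. Let $\phi_j(\Pi,\mathbf k)$ be the average of $\Lambda_j$ over $D_j$ given $\mathbf k$, and let $\bar\phi_j(\Pi)$ be its average over uniformly random datasets.

Fix the signs of a small host, and let $h_{\mathbf k}$ be the density of its data relative to the uniform law. Its data consist of $2N_j$ random equations. Hence $\mathbb Eh_{\mathbf k}^2=q^{2N_j}$, while $\mathbb Eh_{\mathbf k}h_{\mathbf k'}=1$ for $\mathbf k\ne\mathbf k'$. The functions $h_{\mathbf k}-1$ are therefore orthogonal. Bessel's inequality, followed by averaging over the signs, gives
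$$\mathbb E_{\mathbf k}(\phi_j-\bar\phi_j)^2\le q^{2N_j-2s}\,\mathbb E_{D_j\text{ uniform}}\Lambda_j^2\le q^{-2}\,\mathbb E_{D_j\text{ uniform}}\Lambda_j^2.$$

Replace $\phi_j$ by $\bar\phi_j$ in $\prod_j\phi_j$, one small host at a time. By Hölder's inequality and (7), each replacement changes the law of $(\mathbf k,\Pi)$ by $O(1/q)$ in TV distance. The implied constant depends only on $\mathcal H$ and $\bar\rho$. We may thus give the small hosts uniform data, at a cost of $o(1)$.

Now fix $\mathbf k$. Lemma 6 with $d=1$ gives $I(\theta)\le C\mathcal E_{\mathcal H}(s)$. The transcript laws at $\pm\Delta$ are then within TV distance
$$\tfrac12\int_{-\Delta}^{\Delta}\sqrt{I(\theta)}\,d\theta\le\Delta\sqrt{C\mathcal E_{\mathcal H}(s)}\le0.1,$$
provided the constant in the theorem is large. The average success probability is at most $0.55+o(1)$. Choosing $q$ large proves both claims. □

### B.3 Proof of Theorem 3

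Let each record consist of $d$ independent signs with mean $\theta\in[-a,a]^d$, where $a=10/\sqrt n\le1/2$. The client releases its sample mean with Gaussian noise of variance $2d/(n^2\rho)\le2/n$ per coordinate. This release is $\rho$-zCDP and has mean squared error at most $3d/n$.

Suppose the hosts reproduce it within TV distance $1/100$. Projecting their output onto the cube gives mean squared error at most
$$3d/n+4a^2d/100=7d/n.$$

The van Trees inequality [14], with the product cosine-squared prior, states that the worst-case mean squared error on this cube is at least
$$\frac{d^2}{\sup_\theta\operatorname{tr}I(\theta)+\pi^2d/a^2}.$$
Since $d\ge n\rho/2$, Lemma 6 gives $\operatorname{tr}I(\theta)\le dn/100$ when $c$ is small. The lower bound then exceeds $9d/n$, a contradiction. □
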